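\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the convergence of\\ continuous-time stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{LN24} on the convergence of continuous-time stochastic gradient descent to a global minimum. All the estimates come from one weighted energy inequality. The proof needs fewer hypotheses and lowers the failure probability from $p$ to $p^2$. We obtain the conditional rate bound as originally stated when $p^2\le 1/2$, and with a corrected constant for every $p<1$. A separate example shows that a correction is necessary.
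\end{abstract}

\section{Introduction}

Stochastic gradient descent ({\sc sgd}) often finds global minima of nonconvex objectives. One explanation applies to models that can fit the data exactly. In such models the gradient noise fades together with the loss, so a trajectory along which the loss decays quickly cannot travel far.

To make this precise, consider a loss $\ell:\R^D\times\R^d\to[0,\infty)$, a random observation $Z\in\R^d$, and the population risk $f(w)=\E[\ell(w,Z)]$. Write $\Sigma(w)=\operatorname{Cov}(\nabla\ell(w,Z))$ and let $\sigma(w)$ be its positive semidefinite square root. A standard model of {\sc sgd} with step size $\eta\ge 0$ \citep[see][]{LTE17} is the stochastic differential equation
\begin{equation}\label{sde}
dw_t=-\nabla f(w_t)\,dt+\sqrt{\eta}\,\sigma(w_t)\,dB_t ,
\end{equation}
driven by a Brownian motion $B_t$ in $\R^D$.

For $\eta=0$, \citet{C22} proved convergence to a zero of $f$ under a Polyak--\L{}ojasiewicz (PL) inequality on a ball around $w_0$. \citet{LN24} extended this to $\eta>0$. They give an explicit number $p$ such that, with probability at least $1-p$, the process stays in the ball and converges exponentially fast to a zero of $f$.

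The purpose of this paper is to prove their theorem more simply. We apply It\^o's formula to $f$ multiplied by a deterministic exponential weight. The resulting inequality bounds both the drift and the noise of \eqref{sde} in mean square, and this gives the convergence, the rate, and the exit probability together. The original statement needs two corrections: the trivial case $f(w_0)=0$ must be excluded, and the constant in the conditional rate must be enlarged when $p$ is close to $1$. We show that the statement is false without them, and we prove everything else in it with the same or better constants.

Section~\ref{sec:prel} contains the assumptions and two lemmas. Section~\ref{sec:main} states the theorem and compares it with the original, and Section~\ref{sec:lit} discusses earlier work. The whole proof is in Section~\ref{sec:proofs}. The appendix contains the example concerning the constant, which plays no part in the proof.

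\section{Preliminaries and assumptions}\label{sec:prel}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B_r(w_0)$ for the closed ball of radius $r$ about $w_0$, $Hf$ for the Hessian of $f$, and $\mathcal S=\{w:f(w)=0\}$. Following \citet{LN24}, we define, outside $\mathcal S$,
\[
a=\frac{\|\nabla f\|^2}{f},\qquad b=\frac{\Tr\Sigma}{4f},\qquad g=\frac{\Tr(\sigma^\top Hf\,\sigma)}{2f}.
\]
Fix $w_0\in\R^D$, $r>0$ and $\eta\ge0$. Taking the infimum and suprema over $B_r(w_0)\setminus\mathcal S$, put
\[
A_{\min}=\inf a,\qquad B_{\max}=\sup b,\qquad G_{\max}=\sup g,\qquad \theta=A_{\min}-\eta G_{\max}.
\]

\subsection{Assumptions}

\begin{assumption}\label{a1}
The function $f$ is of class $\mathcal C^2$, and $\sigma$ is locally Lipschitz.
\end{assumption}

This gives \eqref{sde} a unique solution up to explosion. Let
\[
\tau_r=\inf\{t>0:w_t\notin B_r(w_0)\},\qquad \tau=\inf\{t>0:f(w_t)=0\},\qquad \rho=\tau_r\wedge\tau,
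\]
and write $I_s=\mathbf 1_{\{s<\rho\}}$. The solution cannot explode without leaving the ball, so $w_{t\wedge\rho}$ is defined for all $t\ge0$.

\begin{assumption}\label{a2}
We have $f(w_0)>0$ and $\theta>0$, and $\eta G_{\max},\,\eta B_{\max}\in[0,\infty)$.
\end{assumption}

The last condition only says that the number $p$ in \eqref{p} below is defined. For $\eta=0$ both products are read as zero. Note that $0<\theta\le A_{\min}\le a(w_0)<\infty$.

\subsection{Two consequences of It\^o's formula}

It\^o's formula, applied to $f$, reads
\begin{equation}\label{ito}
df(w_{s\wedge\rho})=I_s\big(\eta gf-\|\nabla f\|^2\big)(w_s)\,ds+\sqrt\eta\,I_s\big(\nabla f^\top\sigma\big)(w_s)\,dB_s .
\end{equation}
We deduce two lemmas from it in Section~\ref{sec:proofs}. The first is the energy inequality.

\begin{lemma}\label{energy}
Under Assumptions \ref{a1} and \ref{a2}, for all $t\ge0$ and $0\le\lambda<\theta$,
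\[
\E\int_t^\infty I_s\,e^{\lambda(s-t)}\|\nabla f(w_s)\|^2\,ds\le\frac{A_{\min}}{\theta-\lambda}\,f(w_0)\,e^{-\theta t}.
\]
\end{lemma}

The second says that the process can only be stopped at the boundary of the ball.

\begin{lemma}\label{positive}
Under Assumptions \ref{a1} and \ref{a2}, $\|w_\rho-w_0\|=r$ almost surely on $\{\rho<\infty\}$.
\end{lemma}

\section{Convergence of continuous-time {\sc sgd}}\label{sec:main}

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that
\begin{equation}\label{p}
p:=\frac{2\sqrt{f(w_0)}}{r\sqrt\theta}\left(1+\sqrt{\frac{\eta G_{\max}}{\theta}}+\sqrt{\eta B_{\max}}\right)<1 .
\end{equation}
Then
\begin{equation}\label{stay}
\P(\rho=\infty)\ge1-p^2\ge 1-p>0 .
\end{equation}
The process $w_{t\wedge\rho}$ converges almost surely to a random point $x^*\in B_r(w_0)$, which belongs to $\mathcal S$ almost surely on $\{\rho=\infty\}$. For all $t\ge0$,
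\begin{equation}\label{L2}
\E\|w_{t\wedge\rho}-x^*\|^2\le p^2r^2e^{-\theta t}.
\end{equation}
For $t,\epsilon>0$, put $\xi=(r/\epsilon)e^{-\theta t/2}$. Then
\begin{equation}\label{rate}
\P\big(\|w_t-x^*\|>\epsilon,\ \rho=\infty\big)\le p\,\xi,
\qquad
\P\big(\|w_t-x^*\|>\epsilon\mid\rho=\infty\big)\le\frac{p^2}{1-p^2}\,\xi^2 .
\end{equation}
In particular, if $p^2\le1/2$, or if $\xi\le(1-p^2)/p^2$, then
\begin{equation}\label{printed}
\P\big(\|w_t-x^*\|>\epsilon\mid\rho=\infty\big)\le\frac r\epsilon\,e^{-\theta t/2}.
\end{equation}
\end{theorem}

\begin{remark}[On the hypotheses]
\citet{LN24} also assume that $\eta B_{\max}\le1/4$ and $\mathcal S\ne\emptyset$. We do not need the first condition, and the second is part of our conclusion. They do not state the condition $f(w_0)>0$, but it is necessary for \eqref{stay}: if $f(w_0)=0$, the process stays at the minimizer $w_0$, and $\tau=0$.
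\end{remark}

\begin{remark}[On the original proof]
The proof of \citet{LN24} applies It\^o's formula to $\log f$, to a family of exponential martingales, and to $\sqrt f$. It bounds a Lyapunov exponent using the exponential martingale inequality and the Borel--Cantelli lemma. It then shows that the trajectory is Cauchy in probability, and passes from there to almost sure convergence. Lemma~\ref{energy} replaces these steps, because it shows that the drift is absolutely integrable and the noise is an $L^2$-bounded martingale. Lemma~\ref{positive} is a version of their formula for $\log f$. We use it only to exclude stopping at a zero of $f$ inside the ball, a case that their proof does not discuss.
\end{remark}

\begin{remark}[On the conditional bound]
\citet{LN24} state \eqref{printed} for all $t,\epsilon>0$ and all $p<1$. Their argument gives the first bound in \eqref{rate}, and then omits the division by $\P(\rho=\infty)$. A probability is at most its square root, so our second bound gives, for every $p<1$ and all $t,\epsilon>0$,
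\[
\P\big(\|w_t-x^*\|>\epsilon\mid\rho=\infty\big)\le\frac{p}{\sqrt{1-p^2}}\cdot\frac r\epsilon\,e^{-\theta t/2}.
\]
Their application to neural networks makes $p$ as small as desired, so the correction costs nothing there. The next proposition shows that the additional factor cannot be dropped in general.
\end{remark}

\begin{proposition}\label{counter}
There is a smooth loss for which Assumptions \ref{a1} and \ref{a2} hold with $\eta=1$, and $p<1$, $\eta B_{\max}\le1/4$, $\mathcal S\neq\emptyset$, but for some $t,\epsilon>0$ the left side of \eqref{printed} exceeds $0.75$ while its right side is less than $0.51$.
\end{proposition}

\section{Related literature}\label{sec:lit}

The convergence theorem and the quantities $\theta$ and $p$ are due to \citet{LN24}. We know of no other proof of their result. For $\eta=0$, Theorem~\ref{main} reduces to the gradient flow theorem of \citet{C22}. Both papers follow the trapping principle of \L{}ojasiewicz, as we do: the decay of the objective limits the distance that a trajectory can cover.

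The closest precedent for our method is \citet[Proposition 3.3]{DK21}. They bound the expected length of the drift of a diffusion by the Cauchy--Schwarz inequality with a deterministic weight in time, and treat the noise by martingale convergence. We borrow both ideas. Their noise decays at a prescribed rate, and they prove convergence on the event that the path is bounded. Here we put the weight inside It\^o's formula, where the PL inequality absorbs both its derivative and the second-order term. This gives a constant small enough to control the exit from the ball under \eqref{p}.

\citet{W21} proves linear convergence of discrete {\sc sgd} when the variance of the noise is at most proportional to $f$. \citet{AL23} work under Chatterjee's condition, with an added lower bound on $f$ near the boundary of the ball. \citet{GK23} treat momentum methods in discrete and continuous time. Like us, the last two papers estimate expectations restricted to the event that the process has not yet left a good region. The reverse PL inequality in the proof of Lemma~\ref{positive} is classical and appears in all three. Asymptotic rates under a local PL condition are studied by \citet{KK26}.

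\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{energy}]
On $B_r(w_0)\setminus\mathcal S$ we have $f\le\|\nabla f\|^2/A_{\min}$. Hence, for every $\gamma\in[0,\theta]$,
\begin{equation}\label{pointwise}
\gamma f+\eta gf-\|\nabla f\|^2\le\Big(\frac{\gamma+\eta G_{\max}}{A_{\min}}-1\Big)\|\nabla f\|^2=-\frac{\theta-\gamma}{A_{\min}}\|\nabla f\|^2 .
\end{equation}
Let $\Lambda(s)=e^{\theta s}$ for $s\le t$, and $\Lambda(s)=e^{\theta t+\lambda(s-t)}$ for $s\ge t$. By \eqref{ito}, the drift of $\Lambda(s\wedge\rho)f(w_{s\wedge\rho})$ is $I_s\Lambda(s)$ times the left side of \eqref{pointwise}, with $\gamma=\theta$ before time $t$ and $\gamma=\lambda$ after it. The stochastic integral has mean zero, since its integrand is bounded on bounded time intervals. So, for $t'>t$,
\[
0\le\E\big[\Lambda(t'\wedge\rho)f(w_{t'\wedge\rho})\big]\le f(w_0)-\frac{\theta-\lambda}{A_{\min}}\,\E\int_t^{t'}I_s\Lambda(s)\|\nabla f(w_s)\|^2ds .
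\]
Let $t'\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{positive}]
For a small enough $h>0$, Taylor's formula gives
\[
0\le f\big(w-h\nabla f(w)\big)\le f(w)-\tfrac h2\|\nabla f(w)\|^2\qquad\text{for all }w\in B_r(w_0).
\]
Thus $a$ is bounded on $B_r(w_0)\setminus\mathcal S$. So are $\eta|g|\le2\eta b\|Hf\|_{\rm op}$ and $\eta\|\sigma^\top\nabla f\|^2/f^2\le4\eta ab$. Therefore \eqref{ito} is a linear equation $df(w_{s\wedge\rho})=f(w_{s\wedge\rho})\,dY_s$, where $Y$ is an It\^o process with bounded coefficients and $Y_0=0$. Its unique solution $f(w_0)\exp(Y_s-\frac12\langle Y\rangle_s)$ never vanishes. On $\{\rho<\infty\}$ we thus have $f(w_\rho)>0$, so $\rho=\tau_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We bound the two integrals in
\begin{equation}\label{decomp}
w_{t\wedge\rho}=w_0-\int_0^tI_s\nabla f(w_s)\,ds+\sqrt\eta\int_0^tI_s\sigma(w_s)\,dB_s .
\end{equation}
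The Cauchy--Schwarz inequality and Lemma~\ref{energy} with $\lambda=\theta/2$ give
\[
\E\Big[\Big(\int_t^\infty I_s\|\nabla f(w_s)\|\,ds\Big)^2\Big]
\le\frac2\theta\,\E\int_t^\infty I_se^{\theta(s-t)/2}\|\nabla f(w_s)\|^2ds
\le\frac{4A_{\min}}{\theta^2}f(w_0)e^{-\theta t}.
\]
Since $f\le\|\nabla f\|^2/A_{\min}$, the same lemma with $\lambda=0$ gives
\begin{equation}\label{noise}
\E\int_t^\infty I_sf(w_s)\,ds\le\frac{f(w_0)}{\theta}e^{-\theta t},
\quad\text{so}\quad
\E\int_t^\infty \eta I_s\Tr\Sigma(w_s)\,ds\le\frac{4\eta B_{\max}}{\theta}f(w_0)e^{-\theta t}.
\end{equation}
Taking $t=0$, we see that the first integral in \eqref{decomp} converges absolutely almost surely, and that the second is an $L^2$-bounded martingale. Hence $w_{t\wedge\rho}$ converges almost surely to some $x^*\in B_r(w_0)$. On $\{\rho=\infty\}$, \eqref{noise} gives $\int_0^\infty f(w_s)\,ds<\infty$ almost surely, which forces $f(x^*)=0$.

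By the triangle inequality in $L^2$ and It\^o's isometry,
\[
\big(\E\|w_{t\wedge\rho}-x^*\|^2\big)^{1/2}\le\frac{2\sqrt{f(w_0)}}{\sqrt\theta}\left(\sqrt{\frac{A_{\min}}{\theta}}+\sqrt{\eta B_{\max}}\right)e^{-\theta t/2}\le pr\,e^{-\theta t/2},
\]
where we used $\sqrt{A_{\min}}\le\sqrt\theta+\sqrt{\eta G_{\max}}$. This is \eqref{L2}. By Lemma~\ref{positive} and the case $t=0$,
\[
r^2\,\P(\rho<\infty)\le\E\|w_0-x^*\|^2\le p^2r^2,
\]
which is \eqref{stay}. By \eqref{L2} and Markov's inequality, the first probability in \eqref{rate} is at most $\min\{1,p^2\xi^2\}\le p\xi$. Dividing by $\P(\rho=\infty)\ge1-p^2$ gives the second bound in \eqref{rate}, and hence \eqref{printed} whenever $\xi\le(1-p^2)/p^2$. If $p^2\le1/2$, this covers all $\xi\le1$, and \eqref{printed} is trivial for $\xi>1$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{counter}}

We take $\eta=1$, $r=1.01$, $t=5$ and $\epsilon=2e^{-5}$, and identify $\R^2$ with $\C$. We first build a planar motion whose slow paths mostly leave the ball while its fast paths turn back. Conditioning on staying then favors the fast paths. We next approximate this motion by solutions of \eqref{sde}.

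We use two standard facts. First, a positive semidefinite matrix field with bounded continuous second derivatives has a Lipschitz square root \citep[Theorem 5.2.3]{SV79}. Second, suppose that the coefficients of a sequence of stochastic differential equations converge locally uniformly to locally Lipschitz coefficients whose solution does not explode. Then, for the same starting point and Brownian motion, the solutions converge in probability, uniformly on bounded time intervals. This follows from Gronwall's lemma after stopping.

\paragraph{Step 1: a planar motion.}
Given smooth compactly supported functions $\mu,\nu\ge0$ of $(s,u)\in\R\times(\C\setminus\{0\})$, put $\beta(s,u)=(-1-\mu^2/2+i\nu)u$. With $W$ a real Brownian motion, let
\[
dU_s=\beta(s,U_s)\,ds+\mu(s,U_s)U_s\,dW_s,\qquad dX_s=U_s\,ds,\qquad U_0=1,\quad X_0=0 .
\]
Then $m_s=e^{2s}|U_s|^2$ satisfies $dm=2\mu m\,dW$, and $d\arg U=\nu\,ds$.

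Suppose that, in some time window, $2\mu m=\kappa(s)\psi(m)$, where $\kappa$ is a smooth bump and $\psi$ is smooth, positive on $(m_-,m_+)$, and zero elsewhere. During the window, $m$ is the diffusion $dm=\psi(m)\,dW$ run for time $\int\kappa^2$. Started in $(m_-,m_+)$, this diffusion is a bounded martingale that converges to an endpoint. So as $\int\kappa^2\to\infty$, the law of the final value tends to the law on $\{m_-,m_+\}$ with the same mean. We call this a split.

Let $s_1=\log100$. During $[0,h]$, split $m$ into $\{0.01,\,1.02^2\}$. During $[s_1,s_1+h]$, split it into $\{0.01,\,5\}$. During $[s_1+h,s_1+2h]$, choose $\nu$ to rotate $U$ by $\pi$ if $m\in[4,5]$, and not at all if $m\le1$. Otherwise $\mu$ and $\nu$ vanish. Note that $0.01\le m_s\le5$ at all times. As $h\to0$ and $\int\kappa^2\to\infty$ in both splits, the law of $X$ concentrates on three paths along the real axis:
\begin{itemize}
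\item With probability $1-\frac{0.99}{1.0304}$, the path increases to $0.1$.
\item With probability $\frac{0.99}{1.0304}-\frac{0.99}{4.99}>0.76$, it reaches $1.0098$ at time $s_1$ and goes on to $1.0108>r$.
\item With probability $\frac{0.99}{4.99}>0.198$, it reaches $1.0098<r$ at time $s_1$ and then moves back by $\sqrt5/100$. In this case $|X_\infty-X_5|=\sqrt5\,e^{-5}>\epsilon$.
\end{itemize}
We can therefore fix $\mu$, $\nu$ and $\delta>0$, and then an integer $T>5$ with $r^2e^{-T}/\delta^2<0.005$, such that
\begin{equation}\label{events}
\P(|X_T|>r)>0.75,\qquad
\P\Big(\sup_{s\le T}|X_s|<r-\delta,\ |X_T-X_5|>\epsilon+\delta\Big)>0.195 .
\end{equation}

It suffices to find a loss that meets the hypotheses of the proposition, has $\theta>1.999$, and satisfies \eqref{events} with $w_s-w_0$ in place of $X_s$. Indeed, the first inequality gives $\P(\rho=\infty)<0.25$. By \eqref{L2}, $\P(\|w_{T\wedge\rho}-x^*\|\ge\delta)<0.005$. Outside this event, the second event in \eqref{events} implies $\|w_5-x^*\|>\epsilon$ and $\|x^*-w_0\|<r$, and hence $\rho=\infty$ by Lemma~\ref{positive}. So the left side of \eqref{printed} exceeds $0.19/0.25>0.75$, while the right side is $0.505\,e^{5-5\theta/2}<0.51$.

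Both events in \eqref{events} are open in the uniform topology. Thus \eqref{events} survives any perturbation of the path that is small enough in probability.

\paragraph{Step 2: a drift produced by small noise.}
Noise tangent to a circle increases the radius at a deterministic rate. We use this familiar effect to move a coordinate at unit speed with very little noise and displacement. Let $n$ be a large integer. The constants in $O(\cdot)$ below do not depend on $n$. Define an arc $\Gamma$ in $(0,\infty)^J$, where $J=20Tn^4+1$, by
\[
\Gamma_j(c)=\frac{n^{-3}}{1+e^{\,j-n^4c}},\qquad |j|\le10Tn^4,\quad |c|\le10T .
\]
Since $\Gamma_j\le n^{-3}$ and $\frac n4e^{-|j-n^4c|}\le\Gamma_j'(c)\le ne^{-|j-n^4c|}$, the arc is embedded, and
\[
\|\Gamma\|=O(n^{-1}),\qquad \|\Gamma'\|^{-1}=O(n^{-1}),\qquad \Gamma^\top\Gamma'=O(n^{-2}).
\]
Let $\phi$ be a smooth function, compactly supported in $(0,\infty)^J$, which near the arc gives the parameter of the nearest point on the slightly prolonged arc. The field $v=\nabla\phi/\|\nabla\phi\|^2$ satisfies $v(\Gamma(c))=\Gamma'(c)$. So on some neighborhood $V$ of the arc, the coordinates of $v$ are positive and $z^\top v(z)=O(n^{-2})$.

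For $y\in\C^J$, let $\bar y=(|y_j|)_j$ be its vector of radii. When $\bar y\in V$, let $R(y)$ be the block diagonal matrix whose $j$th block is $2|y_j|v_j(\bar y)$ times the orthogonal projection onto the line $\R\,iy_j$. Then $\Tr R=O(n^{-2})$. The second derivative of a function of $|y_j|$ along this line is its radial derivative divided by $|y_j|$. So every smooth function $F$ of the radii satisfies
\begin{equation}\label{counterid}
R\,\nabla_yF=0,\qquad \tfrac12\Tr(R\,H_yF)=v^\top\nabla_{\bar y}F .
\end{equation}
If $F$ depends only on $c=\phi(\bar y)$, the last expression equals $\partial_cF$.

\paragraph{Step 3: a gradient diffusion.}
Let $w=(x,y^0,y^1,y^2)\in\C\times(\C^J)^3$ and $c_k=\phi(\bar y^k)$, and define
\[
u=n\big(c_1+ic_2-4(1+i)c_0-x\big),\qquad f=\frac{|u|^2}{2n}.
\]
Clearly $\mathcal S\neq\emptyset$. Let $w_0$ be the point with $x=-1/n$ and $y^k=\Gamma(0)$, at which $c_k=0$ and $u=1$. From now on, $\mu$ and $\beta$ are evaluated at $(c_0,u)$. Define real rates by
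\[
q_0=1,\qquad q_1+iq_2=4(1+i)+u+\beta/n .
\]
They lie in $(0,8)$ when $|u|<3$ and $n$ is large.

Let $K$ be the compact set on which every $\bar y^k$ lies on the arc and $e^{-T}/20\le|u|\le5/2$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ near $K$ and has compact support in the set where every $\bar y^k\in V$ and $e^{-T}/30<|u|<3$. Viewing $u$ as a vector of $\R^2$, set
\[
Q=\chi\cdot\operatorname{diag}\big(n^{-2}\mu^2uu^\top,\ q_0R(y^0),\ q_1R(y^1),\ q_2R(y^2)\big).
\]
This field is smooth, positive semidefinite, and compactly supported in $\{f>0\}$. Since $\nabla_xf=-u$, we have $\|\nabla f\|^2\ge2nf$. Also $\Tr Q=O(n^{-1})f$, and by \eqref{counterid},
\[
\tfrac12\Tr(Q\,Hf)=\chi\Big(\frac{\mu^2|u|^2}{2n}+\sum_kq_k\partial_{c_k}f\Big)
=\chi\Big(\frac{\mu^2|u|^2}{2n}+|u|^2+\frac{u^\top\beta}{n}\Big)=(2n-2)\chi f .
\]
With $Q$ in the role of $\Sigma$, we thus have $A_{\min}\ge2n$, $G_{\max}=2n-2$ and $B_{\max}=O(n^{-1})$. Hence
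\[
\theta\ge2,\qquad p\le\frac{1+\sqrt{n-1}+\sqrt{B_{\max}}}{r\sqrt n}\longrightarrow\frac1r<1 .
\]

Consider $dw=-\nabla f\,ds+Q^{1/2}dB$. It does not explode, as $f\ge0$ and $Q$ has compact support. Near $K$, \eqref{counterid} gives
\[
d\bar y^k=\big(q_k-\|\nabla\phi(\bar y^k)\|^2\,\partial_{c_k}f\big)\,v(\bar y^k)\,ds .
\]
So $\bar y^k$ follows the integral curve $\Gamma$ of $v$, along which $\|\nabla\phi\|=O(n^{-1})$ and $dc_k=(q_k+O(n^{-2}))\,ds$. In particular, $|c_k|$ cannot reach $9T$ by time $T$, so until then $w$ can leave $K$ only through the bounds on $|u|$. Until it does, there is a real Brownian motion $W$ for which
\[
dc_0=(1+O(n^{-2}))\,ds,\qquad dx=u\,ds-n^{-1}\mu u\,dW,\qquad du=(\beta+O(n^{-1}))\,ds+\mu u\,dW .
\]
Drive $(U,X)$ by the same $W$. By Gronwall's lemma, $(u-U,\,x-X)\to0$ in probability as $n\to\infty$, uniformly up to time $T$ or the exit from $K$. Since $e^{-T}/10\le|U_s|\le\sqrt5$ on $[0,T]$, the probability of an exit before $T$ tends to zero. Moreover, $\|y^k\|=O(n^{-1})$ on $K$. We may therefore fix $n$ so that $p<1$, $B_{\max}<1/4$, and $w_s-w_0$ satisfies \eqref{events}.

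\paragraph{Step 4: a loss.}
It remains to approximate $Q$ by the gradient covariance of a loss with mean $f$. We use rapid oscillations, an idea from the embedding theorem of \citet{N54}. Fix a compact neighborhood $K'\subset\{f>0\}$ of the support of $Q$. Take a fine partition of unity on that support, consisting of squares of smooth functions. Freezing $Q$ on each piece and diagonalizing it, we approximate $Q$ uniformly by a finite sum $\sum_j\zeta_j^2e_je_j^\top$, with constant vectors $e_j$ and smooth $\zeta_j$ supported in $K'$. Let the $Z_j$ be independent and uniform on $[0,2\pi]$, and put
\[
\ell(w,Z)=f(w)+\frac{\sqrt2}{N}\sum_j\zeta_j(w)\cos\big(Ne_j^\top w+Z_j\big).
\]
For large $N$ this loss is nonnegative. Its mean is $f$, and
\[
\Sigma=\sum_j\big(\zeta_j^2e_je_j^\top+N^{-2}\nabla\zeta_j\nabla\zeta_j^\top\big).
\]
We obtain a sequence of losses whose covariances are smooth, supported in $K'$, and uniformly convergent to $Q$. Their square roots are Lipschitz and converge uniformly to $Q^{1/2}$, so the solutions of \eqref{sde} converge in probability to the diffusion of Step 3. Since $f$ is bounded away from zero on $K'$, the constants $G_{\max}$, $B_{\max}$, $\theta$ and $p$ converge too. A loss far enough along the sequence has all the properties required in Step 1. \qed

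\end{document}
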